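# Counting neurons in high dimension: sharp expression rates for holomorphic maps of countably many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u:[-1,1]^{\mathbb N}\to\mathbb R$ be $(\boldsymbol b,\varepsilon)$-holomorphic with $\boldsymbol b\in\ell^p$, $p\in(0,1)$. Schwab and Zech showed that neural networks approximate $u$ uniformly at the polynomial chaos rate $s=1/p-1$ in terms of their size, that is, units plus weights. We ask how many *units* are needed, and prove that the optimal rate in terms of units is $2s+1/2$. No network does better, whatever its depth and activation functions. Deep networks of ReLU and binary step units attain this rate up to logarithmic factors, while keeping the optimal rate in terms of size. Pure ReLU networks attain it outside a set of arbitrarily small measure, and their optimal mean square rate is $2s+1$. With one hidden layer, the optimal uniform rate is $s+1/2$. Two smooth hidden layers, ReLU networks of polylogarithmic depth and sum-product networks attain the uniform rate $3s/2+1/2$, which is optimal for sum-product networks of subpolynomial degree.

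**Key words:** Generalized polynomial chaos, Deep networks, Ridge functions, Lower bounds

**Subject Classification:** 41A25, 41A46, 68T07

## 1 Introduction

Quantities of interest of parametric PDEs are often $(\boldsymbol b,\varepsilon)$-holomorphic functions on $U=[-1,1]^{\mathbb N}$. If $\boldsymbol b\in\ell^p$ with $p\in(0,1)$, their generalized polynomial chaos (gpc) expansions have $n$-term truncations with uniform error $O(n^{-s})$, where $s=1/p-1$ [6, 7]. Schwab and Zech [24, Thm. 3.9] turned these truncations into ReLU neural networks (NNs) with the same error and with size $O(n\log n\log\log n)$. Their notion of size adds up units and nonzero weights. In their networks the two numbers are comparable, because each monomial receives its own subnetwork.

In terms of size, the rate $s$ cannot be improved: a network needs that many weights just to read the relevant variables of $\sum_jb_jy_j$. This function, however, needs only two ReLUs. The size therefore leaves open how many nonlinear operations a holomorphic map requires. We determine this number. It is smaller than the square root of the size.

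### 1.1 Earlier results on expression rates

The approach of [24] has been carried over to shallow tanh networks [8], to learning from samples [1] and to operator surrogates [12]; see the survey [23]. These works emulate a truncated gpc expansion term by term. To our knowledge, the best rates in terms of units that were available for this class are the gpc rates, $s$ in the uniform norm and $s+1/2$ in mean square. The optimality results in [2] concern the number of samples, and those in [14] the dimension of an output space. Linear reduction of the input dimension is analyzed, for Gaussian inputs, in [17].

Counting only nonlinear operations is classical in algebraic complexity [21, 25]. In fixed dimension, deep ReLU networks are known to double classical rates in terms of width and depth [16]. Those constructions use grids and bit extraction [4], and their constants grow exponentially with the dimension. The dimension-independent rate $1/2$ for shallow networks goes back to Barron [3]. We credit the other tools where they are used.

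### 1.2 Scope of the results

For $m=1,2,3$ set $r_m:=((m+1)s+1)/2$, that is,
$$
r_1=\frac1p-\frac12,\qquad r_2=\frac3{2p}-1,\qquad r_3=\frac2p-\frac32 .
$$
Our basic result, Thm. 2.5, states that $u$ lies within $O(n^{-r_m})$ of a polynomial of degree $m$ in $O(n)$ simple features. It leads to the following rates in terms of the number $N$ of units, up to logarithmic factors in the ReLU cases. Here BiS stands for "binary step".

| Networks | Norm | Rate | Upper bound | Optimality |
|---|---|---|---|---|
| One smooth hidden layer | uniform | $r_1$ | Thm. 3.5 | among all ridge sums, Thm. 4.4 |
| Sum-product | uniform | $r_2$ | Thm. 3.5 | for degree $N^{o(1)}$, Thm. 4.5 |
| Two smooth hidden layers, or ReLU of polylogarithmic depth | uniform | $r_2$ | Thms. 3.5, 3.6 | not known |
| Deep ReLU/BiS | uniform | $r_3$ | Thm. 3.6 | among all networks, Thm. 4.1 |
| Deep ReLU | $L^2$ | $2s+1$ | Thm. 3.6 | among all networks, Thm. 4.1 |

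Optimality means that no larger rate follows from the hypothesis $\boldsymbol b\in\ell^p$. We do not determine the optimal *uniform* rate of pure ReLU networks, but show that it lies in $[r_2,r_3]$.

The upper bounds apply, for example, to linear functionals of the affine-parametric diffusion problem in [24, Cor. 4.1]. For fluctuations of order $j^{-2}$, they replace the limiting rate $1$ by $3/2$, $2$ and $5/2$.

### 1.3 Notation

Multiindices $\nu$ are finitely supported sequences in $\mathbb N_0$. We use the usual symbols $|\nu|=\sum_j\nu_j$, $\nu!$ and $y^\nu$, and write $\mathbf e_j$ for the unit multiindices. The norm $\|\cdot\|_\infty$ is the supremum over $U$, and $L^2$ refers to the product of the uniform probability measures on $[-1,1]$.

A *linear form* is a finite sum $\ell(y)=\sum_ja_jy_j$. It is *normalized* if $\sum_j|a_j|\le1$. For a polynomial $Q$, $\|Q\|_1$ is the sum of the moduli of its coefficients. The constants $c,C>0$ may depend on $p,\boldsymbol b,\varepsilon$ and on the bound $C_u$ below, but on nothing else.

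### 1.4 Outline

Sec. 2 rearranges the gpc expansion into a polynomial of low degree in few features. Sec. 3 constructs the networks. Sec. 4 gives the examples which prove the lower bounds, and Sec. 5 lists the remaining questions.

## 2 Compression of generalized polynomial chaos expansions

### 2.1 $(\boldsymbol b,\varepsilon)$-holomorphy

For $\rho>1$, let $\mathcal E_\rho\subset\mathbb C$ be the open region bounded by the ellipse with foci $\pm1$ and semiaxes $(\rho\pm\rho^{-1})/2$.

**Definition 2.1.** Let $p\in(0,1)$ and $\varepsilon>0$, and let $\boldsymbol b\in\ell^p$ be positive and nonincreasing. A continuous $u:U\to\mathbb R$ is *$(\boldsymbol b,\varepsilon)$-holomorphic* if there is $C_u<\infty$ with the following property. Whenever $d\in\mathbb N$ and $\rho\in(1,\infty)^d$ satisfy $\sum_{j\le d}b_j(\rho_j-1)\le\varepsilon$, the function $u(y_1,\dots,y_d,0,\dots)$ extends holomorphically to $\mathcal E_{\rho_1}\times\dots\times\mathcal E_{\rho_d}$, with modulus at most $C_u$.

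Ellipses are used as in [6]. Since $\mathcal E_\rho$ lies in the disc of radius $\rho$, the real-valued maps of [24, Def. 2.1] are included.

The next lemma is a form of the standard coefficient estimates [6, 7]. For $\alpha\in\mathbb N_0^J$, let $T_\alpha(y)=\prod_{j\le J}T_{\alpha_j}(y_j)$ be the tensorized Chebyshev polynomial.

**Lemma 2.2.** *Let $u$ be $(\boldsymbol b,\varepsilon)$-holomorphic and $\theta\in(0,1)$. There are $J\in\mathbb N$, $\kappa\in(0,1)$ and a positive nonincreasing sequence $(\gamma_j)_{j>J}$ with $\sum\gamma_j^p\le1$ and $\sum\gamma_j\le1/2$, such that, uniformly on $U$,*
$$
u=2^JC_u\sum_{\alpha\in\mathbb N_0^J}\sum_{k\ge0}\kappa^{|\alpha|}\theta^k\,T_\alpha P_{\alpha,k}. \tag{2.1}
$$
*Each $P_{\alpha,k}$ is a series in the variables $(y_j)_{j>J}$ of the form*
$$
P=\sum_{|\nu|=k}t_\nu y^\nu,\qquad |t_\nu|\le\frac{k!}{\nu!}\gamma^\nu. \tag{2.2}
$$
*In particular, $\sum_\nu|t_\nu|\le1$.*

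*Proof.* Put $\gamma_j:=8eb_j/(\varepsilon\theta)$ and choose $J$ with $\sum_{j>J}\gamma_j^p\le2^{-p}$. Then $\sum_{j>J}\gamma_j\le1/2$ and $\sum_{j>J}b_j\le\varepsilon/16$. Let $1/\kappa:=1+\varepsilon/(2\|\boldsymbol b\|_{\ell^1})$.

Fix $d>J$ and a multiindex $\nu$ supported in $\{J+1,\dots,d\}$, with $|\nu|=k$. Set $R_j:=2+\varepsilon\nu_j/(8kb_j)$, or $R_j:=2$ if $k=0$. Choose $\rho_j=1/\kappa$ for $j\le J$ and $\rho_j=1+2R_j$ for $J<j\le d$. Then
$$
\sum_{j\le d}b_j(\rho_j-1)\le\varepsilon/2+\varepsilon/4+\varepsilon/4,
$$
and for $j>J$ the set $\mathcal E_{\rho_j}$ contains the closed disc of radius $R_j$.

Hence $u(y_1,\dots,y_d,0,\dots)$ equals its expansion into Chebyshev polynomials in the first $J$ variables and monomials in the others. The coefficients do not depend on $d$. By Cauchy's estimates, the coefficient of $T_\alpha y^\nu$ has modulus at most $2^JC_u\kappa^{|\alpha|}\prod_jR_j^{-\nu_j}$. Since $k^k\le e^kk!$ and $\nu_j^{\nu_j}\ge\nu_j!$,
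$$
\prod_jR_j^{-\nu_j}\le\frac{k!}{\nu!}\prod_j(8eb_j/\varepsilon)^{\nu_j}=\theta^k\frac{k!}{\nu!}\gamma^\nu .
$$
The multinomial theorem now shows that (2.1) converges absolutely and uniformly. Both sides are continuous and agree on the finitely supported $y$, so they agree on $U$. ∎

### 2.2 Approximation by polynomials in few atoms

We compress the small terms of (2.2) by the greedy argument of Frieze and Kannan [11]; see [10] for weighted tensors.

**Lemma 2.3.** *Let $S$ be finite, and let $\beta_j>0$ satisfy $\sum_{j\in S}\beta_j\le1$. Let $R=\sum_{|\nu|=k}t_\nu y^\nu$ be a polynomial in $(y_j)_{j\in S}$ with $|t_\nu|\le\eta\frac{k!}{\nu!}\beta^\nu$. For every real $n\ge1$ there are at most $n$ normalized linear forms $\ell_i$ in these variables, and numbers $v_i$ with $|v_i|\le\eta$, such that*
$$
\Big\|R-\sum_iv_i\ell_i^k\Big\|_\infty\le\eta n^{-1/2}.
$$

*Proof.* Equip $\mathbb R^S$ with the inner product $\langle z,y\rangle=\sum_j\beta_jz_jy_j$, and its $k$th tensor power with the induced inner product. The cube $[-1,1]^S$ lies in the unit ball. Let $a_0$ be the symmetric tensor whose entries at index tuples with multiplicities $\nu$ equal $t_\nu\nu!/(k!\beta^\nu)$. Then $R(y)=\langle a_0,y^{\otimes k}\rangle$ and $\|a_0\|\le\eta$.

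Given $a_i$, let $z_i$ maximize $|\langle a_i,z^{\otimes k}\rangle|$ over the cube. Set
$$
v_i:=\langle a_i,z_i^{\otimes k}\rangle,\qquad a_{i+1}:=a_i-v_iz_i^{\otimes k},\qquad \ell_i:=\langle z_i,\cdot\rangle .
$$
The forms $\ell_i$ are normalized, and $\|a_{i+1}\|^2\le\|a_i\|^2-v_i^2$. Thus $\sum_iv_i^2\le\eta^2$, and some $i\in\{0,\dots,\lfloor n\rfloor\}$ has $|v_i|\le\eta n^{-1/2}$. By construction, $\|R-\sum_{l<i}v_l\ell_l^k\|_\infty=|v_i|$. ∎

The large terms will be factorized. The following lemma is the analog for multiindices of a factorization lemma for integers, due to Erdős [9] for two factors; see [5] for more factors.

**Lemma 2.4.** *Let $w_j\ge1$, $n\ge1$ and $m\in\mathbb N$, and write $w(\nu):=\prod_jw_j^{\nu_j}$. Suppose that $w(\nu)\le n^{(m+1)/2}$ and that $w_j\le n$ for all $j\in\operatorname{supp}\nu$. Then $\nu=\mu_1+\dots+\mu_m$ with $w(\mu_i)\le n$ for all $i$.*

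*Proof.* Write $\nu=\mu_1+\dots+\mu_l$ with all $w(\mu_i)\le n$ and with $l$ minimal. If $l\ge2$, minimality gives $w(\mu_i)w(\mu_{i+1})>n$, with indices modulo $l$. Multiplying these inequalities yields $n^l<w(\nu)^2\le n^{m+1}$, so $l\le m$. Add zero multiindices if necessary. ∎

An *atom* is a product $\phi=T_\alpha\ell_1\cdots\ell_k$ with $\alpha\in\mathbb N_0^J$, $k\ge0$ and normalized linear forms $\ell_i$. We set
$$
\deg\phi:=|\alpha|+k,\qquad \operatorname{cost}(\phi):=2^k\prod_{j\le J}(1+\alpha_j)\ \ge\ 1+\deg\phi .
$$
The *length* of $\phi$ is the total number of nonzero coefficients of $\ell_1,\dots,\ell_k$.

**Theorem 2.5.** *Let $u$ be $(\boldsymbol b,\varepsilon)$-holomorphic and $m\in\{1,2,3\}$. For every $n\ge3$ there are atoms $\Phi=(\phi_1,\dots,\phi_M)$ and a polynomial $Q$ of degree at most $m$ such that:*

*(i) $\|u-Q(\Phi)\|_\infty\le Cn^{-r_m}$;*

*(ii) $M\le\sum_i\operatorname{cost}(\phi_i)\le Cn$, $\ \max_i\deg\phi_i\le C\log n$ and $\|Q\|_1\le Cn$;*

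*(iii) the number of nonzero coefficients of $Q$, the total length of the atoms, and the largest index of a variable occurring in them are at most $Cn^{r_m/s}$.*

*For $m=3$, there is also a choice of $\Phi$ and $Q$ which satisfies (ii) and $\|u-Q(\Phi)\|_{L^2}\le Cn^{-2s-1}$.*

*Proof.* Let $A:=\exp(1/(1-2^{-p}))\ge e^2$. In Steps 1–3 we approximate a single term $T_\alpha P$ of (2.1), with $k\ge1$, using a real budget $\tau\ge1$. The value of $\theta$ is fixed in Step 4.

*Step 1: Weights.* For $j>J$ put $w_j:=\min\{1/2,k\gamma_j\}^{-p}$ and $\beta_j:=\gamma_j^p$. The sequence $(w_j)$ is nondecreasing, $1/w_j\le2^{-p}$, and $\sum_j1/w_j\le k$. Therefore
$$
\sum_\nu\frac1{w(\nu)}=\prod_j\Big(1-\frac1{w_j}\Big)^{-1}\le A^k,\qquad \#\{\nu:w(\nu)\le x\}\le A^kx, \tag{2.3}
$$
where $\nu$ ranges over multiindices of all orders. Since $w_j\le\gamma_j^{-p}$, we have $\gamma_j\le w_j^{-s}\beta_j$, and so
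$$
|t_\nu|\le w(\nu)^{-s}\,\frac{k!}{\nu!}\beta^\nu. \tag{2.4}
$$
The same splitting of $\gamma_j$ occurs in the proof of [24, Thm. 2.7].

*Step 2: Uniform approximation of one term.* Let $X:=\tau^{r_m/s}\ge\tau^{(m+1)/2}$. We divide the multiindices of order $k$ into four classes.

(a) Those with $w(\nu)>X$ are discarded. By (2.4), the error is at most $X^{-s}=\tau^{-r_m}$.

(b) Among the others, take those which can be written as $\nu=\mu+\mathbf e_j$ with $w(\mu)\le\tau$, and fix one such representation for each. Collecting terms, their contribution to $T_\alpha P$ is a sum of at most $A^k\tau$ atoms $T_\alpha y^\mu\ell_\mu$. The forms $\ell_\mu$ are normalized because $\sum|t_\nu|\le1$. Together they have at most $A^kX$ nonzero coefficients.

Every remaining $\nu$ satisfies
$$
w_j<w(\nu)/\tau\qquad\text{for all }j\in\operatorname{supp}\nu. \tag{2.5}
$$

(c) Suppose in addition that $w(\nu)\le\tau^{(m+1)/2}$. As $m\le3$, (2.5) gives $w_j<\tau$ on the support of $\nu$. By Lemma 2.4, $T_\alpha y^\nu$ is a product of $m$ of the atoms $y^\mu$ and $T_\alpha y^\mu$ with $w(\mu)\le\tau$ and $|\mu|\le k$. There are at most $2A^k\tau$ such atoms.

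(d) All other $\nu$ satisfy $\tau^{(m+1)/2}<w(\nu)\le X$. By (2.5) they are supported in $S:=\{j:w_j\le X/\tau\}$, and $\#S\le A^kX/\tau$. By (2.4), Lemma 2.3 applies with $\eta=\tau^{-(m+1)s/2}$. It replaces their contribution by a combination of at most $\tau$ atoms $T_\alpha\ell_i^k$, with error at most $\eta\tau^{-1/2}=\tau^{-r_m}$.

Thus $T_\alpha P$ lies within $2\tau^{-r_m}$ of a polynomial of degree at most $m$ in at most $4A^k\tau$ atoms. Each atom has degree at most $|\alpha|+k$ and cost at most $2^k\prod_j(1+\alpha_j)$, and their total length is at most $4kA^kX$. The polynomial has at most $3A^kX$ nonzero coefficients, whose moduli sum to at most $3A^k\tau$. Only variables of index at most $J+A^kX$ occur.

*Step 3: Mean square approximation of one term.* Repeat Step 2 with $m=3$ and $X=\tau^2$. Class (d) is now empty, so the only error comes from class (a). We use $k!\le k^k$ and the inequality $x^a/a!\le e^{2x}\min\{1/2,x\}^a$, valid for $x>0$ and $a\in\mathbb N_0$. They give
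$$
|t_\nu|\le\prod_j\frac{(k\gamma_j)^{\nu_j}}{\nu_j!}\le e^kw(\nu)^{-1/p}.
$$
Write $\nu=\lambda+2\mu$ with $\lambda_j\in\{0,1\}$. If $w(\nu)>X$, it follows that
$$
|t_\nu|\le e^kX^{-s-1/2}\,w(\lambda)^{-1/2}\,w(\mu)^{-1}.
$$
Monomials with different $\lambda$ are orthogonal in $L^2$. By (2.3), the squared error is therefore at most
$$
e^{2k}X^{-2s-1}\sum_\lambda\frac1{w(\lambda)}\Big(\sum_\mu\frac1{w(\mu)}\Big)^2\le A^{4k}\tau^{-2(2s+1)} .
$$

*Step 4: Summation.* Let $r=r_m$ in the uniform case and $r=2s+1$ in the mean square case. In both cases, one term is approximated with error at most $A^{2k}\tau^{-r}$. This also holds for $k=0$, where the term is a multiple of the single atom $T_\alpha$. For $\tau<1$ it holds with the approximation zero.

Fix $\theta$ with $A^2\theta^{1/2}<1$ and $2A\theta^{1/(2r)}<1$. Put $\omega_{\alpha,k}:=\kappa^{|\alpha|}\theta^k$, and give the term $(\alpha,k)$ of (2.1) the budget $\tau=n\,\omega_{\alpha,k}^{1/(2r)}$. The total error is at most
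$$
2^JC_u\,n^{-r}\sum_{\alpha,k}A^{2k}\omega_{\alpha,k}^{1/2}\le Cn^{-r},
$$
and the total cost is at most
$$
4n\sum_{\alpha,k}(2A)^k\,\omega_{\alpha,k}^{1/(2r)}\prod_{j\le J}(1+\alpha_j)\le Cn .
$$
The same convergent series bounds $\|Q\|_1$. It also gives (iii), because $\tau^{r_m/s}\le n^{r_m/s}\omega_{\alpha,k}^{1/(2r)}$. Finally, $\tau\ge1$ implies $|\alpha|+k\le C\log n$. ∎

## 3 Neural network approximations

### 3.1 Architectures

We use feedforward NNs as in [24, Sec. 3.1]. Each hidden unit applies an activation function to an affine combination of the previous layer, and the output is an affine combination of the last hidden layer. The weights are arbitrary real numbers. We write $\operatorname{units}(f)$ for the number of hidden units, $\operatorname{depth}(f)$ for the number of hidden layers, and $\operatorname{size}(f)$ for the total number of inputs, hidden units and nonzero weights.

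A *ReLU NN* uses the activation $\sigma(t)=\max\{0,t\}$. In a *ReLU/BiS NN* (see [15] and [24, Rmk. 3.5]), each unit uses either $\sigma$ or the step function $\chi=1_{[0,\infty)}$. A number is carried through a layer by the identity $t=\sigma(t)-\sigma(-t)$, and such units are counted.

A *sum-product network* with $N$ units (cp. [24, Rmk. 3.6]) computes polynomials $g_1,\dots,g_N$. Each $g_i$ is a product of two affine combinations of the inputs and of $g_1,\dots,g_{i-1}$. The output is an affine combination of the inputs and of all $g_i$. The *degree* of the network is that of its output.

### 3.2 Expression of products and cubic polynomials

We recall the product network of Schwab and Zech, which builds on [28].

**Proposition 3.1** ([24, Prop. 3.3]). *For $D\in\mathbb N$ and $\eta\in(0,1)$, some ReLU NN of size at most $C(1+D\log(D/\eta))$ and depth at most $C(1+\log D\log(D/\eta))$ approximates $x_1\cdots x_D$ on $[-1,1]^D$ with error at most $\eta$.*

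Binary multiplication, as in [15], multiplies an arbitrarily large number by a short integer without error.

**Lemma 3.2.** *Let $h\in\mathbb N$ and $Z>0$. Some ReLU/BiS NN of size $O(h)$, with a constant independent of $Z$, computes $(\xi,z)\mapsto\lfloor2^h\xi\rfloor z$ on $[0,1)\times[-Z,Z]$.*

*Proof.* Start with $a=0$ and repeat $h$ times
$$
v\leftarrow\chi(\xi-\tfrac12),\qquad \xi\leftarrow2\xi-v,\qquad a\leftarrow2a+vz .
$$
Then $a$ is the desired output. Since $vz=\sigma(z+Z(v-1))-\sigma(-z+Z(v-1))$ for $v\in\{0,1\}$, each repetition takes two layers of bounded width. ∎

A cubic polynomial in $M$ variables has order $M^3$ coefficients. We now express it with a nearly linear number of units. The proof packs coefficients into large weights by Kronecker substitution, and then reads off one digit with the sawtooth function of [28].

**Proposition 3.3.** *Let $Q$ be a polynomial of degree at most $3$ in $M$ variables, and let $\eta\in(0,1/2)$. There is a ReLU/BiS NN $f$ with $|Q-f|\le\eta\|Q\|_1$ on $[-2,2]^M$ and*
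$$
\operatorname{units}(f)\le CM\log(M/\eta),\qquad \operatorname{size}(f)\le C\big(M^2+M\log(M/\eta)\big).
$$

*Proof.* *Step 1: Reduction to integers.* Put $\xi_0=1/2$ and $\xi_i=(x_i+4)/8\in[0,1)$. Substituting $1=2\xi_0$ and $x_i=8(\xi_i-\xi_0)$ turns $Q$ into a homogeneous cubic, and increases $\|Q\|_1$ by a factor of at most $16^3$. After scaling, it suffices to treat
$$
F(\xi)=\sum_{i,j,l=0}^Mq_{ijl}\,\xi_i\xi_j\xi_l,\qquad \sum|q_{ijl}|\le1 .
$$
For $h\in\mathbb N$, let $X_i:=\lfloor2^h\xi_i\rfloor$, and let $\bar q_{ijl}$ be $2^hq_{ijl}$ rounded towards zero. The integer $c_0:=\sum\bar q_{ijl}X_iX_jX_l$ satisfies
$$
|F(\xi)-2^{-4h}c_0|\le\big(3+(M+1)^3\big)2^{-h}. \tag{3.1}
$$

*Step 2: Packing.* Let $B:=2^{4h+3}$. The network computes the $X_i$ and then, in this order,
$$
Y_j=\sum_i\Big(\sum_l\bar q_{ijl}B^l\Big)X_i,\qquad V=\sum_jX_jY_j,\qquad W=\sum_lB^{-l}X_lV .
$$
The numbers $X_i$, $X_jY_j$ and $X_lV$ are obtained exactly from $3(M+1)$ copies of Lemma 3.2. The $Y_j$ are linear in the $X_i$ and take $O(M^2)$ weights. Including the units that carry $\xi$, this step uses $O(Mh)$ units and has size $O(M^2+Mh)$.

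Expanding gives
$$
W=\sum_{a=-M}^Mc_aB^a,\qquad c_a=\sum_{i,j,l}\bar q_{ijl}X_iX_jX_{l-a},
$$
where $X_l:=0$ for $l\notin\{0,\dots,M\}$. The $c_a$ are integers with $|c_a|\le2^{4h}=B/8$. Hence $W/B\in\mathbb Z+\vartheta$, where $\vartheta:=\sum_{a\le0}c_aB^{a-1}$ satisfies $|B\vartheta-c_0|\le1$ and $|\vartheta|\le1/4$. With $t:=W/B+1/4$ we obtain
$$
\vartheta=\operatorname{dist}(t,\mathbb Z)-\tfrac14,\qquad |t|\le B^M=2^D,\quad D:=M(4h+3).
$$

*Step 3: Extraction.* On $[0,1]$, the $i$-fold composition of $x\mapsto2\sigma(x)-4\sigma(x-1/2)$ equals $2\operatorname{dist}(2^{i-1}x,\mathbb Z)$. Taking $i=D+2$ and $x=(t+2^D)/2^{D+1}$ computes $\vartheta$ with $O(Mh)$ further units and weights. The output $8\vartheta=2^{-4h}B\vartheta$ differs from $2^{-4h}c_0$ by at most $2^{-4h}$. By (3.1), some $h=O(\log(M/\eta))$ gives the required accuracy. ∎

### 3.3 Smooth activation functions

Let $\sigma_{\rm s}\in C^\infty(\mathbb R)$ be any function that is not a polynomial, for instance $\tanh$. There is a point $t_0$ at which no derivative of $\sigma_{\rm s}$ vanishes, see [22, Sec. 3]. The following finite difference argument is taken from [20].

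**Lemma 3.4.** *Every atom $\phi$ is a uniform limit on $U$ of $\sigma_{\rm s}$-NNs with one hidden layer of $\operatorname{cost}(\phi)$ units. On bounded sets, the same holds for $(x_1,x_2)\mapsto x_1x_2$ with four units.*

*Proof.* Uniformly for $\xi$ in a bounded set,
$$
\xi^\lambda=\lim_{h\to0}\frac1{h^{|\lambda|}\sigma_{\rm s}^{(|\lambda|)}(t_0)}\sum_{\mu\le\lambda}(-1)^{|\lambda-\mu|}\binom\lambda\mu\sigma_{\rm s}(t_0+h\,\mu\cdot\xi).
$$
So all polynomials of degree at most $\lambda_j$ in each $\xi_j$ are approximated with the same $\prod_j(1+\lambda_j)$ units. For an atom, take $\xi=(y_1,\dots,y_J,\ell_1,\dots,\ell_k)$ and $\lambda=(\alpha,1,\dots,1)$. For the product, take $\lambda=(1,1)$. ∎

### 3.4 NN approximation of $(\boldsymbol b,\varepsilon)$-holomorphic maps

**Theorem 3.5.** *Let $u$ be $(\boldsymbol b,\varepsilon)$-holomorphic and $n\ge3$. Each of the following networks $f$ exists with at most $Cn$ units:*

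*(i) a $\sigma_{\rm s}$-NN with one hidden layer and $\|u-f\|_\infty\le Cn^{-r_1}$;*

*(ii) a $\sigma_{\rm s}$-NN with two hidden layers and $\|u-f\|_\infty\le Cn^{-r_2}$;*

*(iii) a sum-product network of degree at most $C\log n$ with $\|u-f\|_\infty\le Cn^{-r_2}$.*

*Proof.* Item (i) follows from Thm. 2.5 with $m=1$ and Lemma 3.4. For $m=2$, write
$$
Q(x)=Q(0)+\sum_{i=1}^Mx_iL_i(x) \tag{3.2}
$$
with affine $L_i$, assigning each nonconstant monomial of $Q$ to one summand. For (ii), the first layer approximates the atoms and the second approximates the $M$ products. By Lemma 3.4, both can be made arbitrarily accurate with $Cn$ units.

For (iii), recall that Chebyshev polynomials have real roots. Each atom is thus a product of $\deg\phi_i\le\operatorname{cost}(\phi_i)$ affine functions. After the atoms have been computed, (3.2) takes $M$ more products. ∎

We now state the main upper bound.

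**Theorem 3.6.** *Let $u$ be $(\boldsymbol b,\varepsilon)$-holomorphic and $n\ge3$. Each of the following networks $f$ exists with $\operatorname{units}(f)\le Cn\log n\log\log n$:*

*(i) a ReLU/BiS NN with $\operatorname{size}(f)\le Cn^{r_3/s}$ and*
$$
\|u-f\|_\infty\le Cn^{-(2/p-3/2)};
$$

*(ii) for any Borel probability measure on $U$ and any $\delta>0$, a ReLU NN which satisfies the size bound of (i), and its error bound outside a set of measure at most $\delta$;*

*(iii) a ReLU NN with $\|u-f\|_{L^2}\le Cn^{-(2/p-1)}$;*

*(iv) a ReLU NN with $\operatorname{size}(f)\le Cn^{r_2/s}$, $\operatorname{depth}(f)\le C\log n\log\log n$ and $\|u-f\|_\infty\le Cn^{-r_2}$.*

*The constant in (ii) depends neither on the measure nor on $\delta$.*

*Proof.* Let $\Phi$ and $Q$ be given by Thm. 2.5, and put $\eta:=n^{-2s-2}$.

*Step 1: The atoms.* For $a\ge1$ we have $T_a(t)=2^{2a-1}\prod_{i\le a}\frac{t-t_i}2$ with $t_i\in[-1,1]$. An atom of degree $D$ is therefore a product of $D$ affine functions with values in $[-1,1]$, times a factor of at most $4^D\le n^C$. We compute these affine functions in the first layer and apply Prop. 3.1. This approximates the atom within $\eta$, with further size $O((1+D)\log n)$ and depth $O(\log n\log\log n)$.

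Run these $M\le Cn$ networks in parallel and pad them to a common depth. By Thm. 2.5 (ii), this takes $O(n\log n\log\log n)$ units. If Thm. 2.5 (iii) holds, the size is $O(n^{r_m/s})$, since $r_m/s>1$. The output $\tilde\Phi$ lies in $[-2,2]^M$, and
$$
\|Q(\Phi)-Q(\tilde\Phi)\|_\infty\le12\|Q\|_1\eta\le Cn^{-2s-1}.
$$
This error is admissible in all four items, because $2s+1>r_3>r_2$.

*Step 2: Items (i) and (iv).* For (i), take $m=3$ and append the network of Prop. 3.3. It adds $O(n\log n)$ units, size $O(n^2)$ and error $O(n^{-2s-1})$. The size bound follows from $r_3/s>2$.

For (iv), take $m=2$ and use (3.2). The $L_i$ take $O(n^{r_2/s})$ weights in total and are bounded by $Cn$ on $[-2,2]^M$. After rescaling, Prop. 3.1 approximates each of the $M$ products within $\eta$, with size and depth $O(\log n)$.

*Step 3: Removal of the step units.* In a ReLU/BiS NN $f$, replace $\chi(t)$ by $\sigma(\lambda t+1)-\sigma(\lambda t)$. This gives a ReLU NN $f_\lambda$, whose size and number of units are larger by at most a constant factor. For fixed $t$, the replacement equals $\chi(t)$ for all large $\lambda$. By induction over the layers, for each fixed $y$ we have $f_\lambda(y)=f(y)$ for all large $\lambda$. Hence the measure of $\{f_\lambda\ne f\}$ tends to zero, which proves (ii).

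For (iii), carry out the construction of (i) with the mean square choice in Thm. 2.5. Clip the output to $[-\|u\|_\infty,\|u\|_\infty]$ with two more ReLUs, which does not increase the error. The corresponding networks $f_\lambda$ are uniformly bounded, so $f_\lambda\to f$ in $L^2$ by dominated convergence. ∎

In (i) and (iv), an error $\delta$ is reached with size $O(\delta^{-1/s})$. The saving in units thus costs nothing in size.

## 4 Examples and lower bounds

In this section, $b_j:=(j\log^2(j+1))^{-1/p}$, so that $\boldsymbol b\in\ell^p$. All examples have the following form. For $i\ge2$ choose an integer $2\le k_i\le2^i$ and set $d_i:=\lfloor2^i/k_i\rfloor$. Among the variables $y_j$ with $2^i<j\le2^{i+1}$, select $k_i$ disjoint groups of $d_i$ variables. Let $F_i$ be a $k_i$-linear form in these groups with coefficients $\pm1$, and define
$$
u:=\sum_{i\ge2}a_iF_i,\qquad a_i:=(b_{2^{i+1}})^{k_i}. \tag{4.1}
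$$
Every monomial $y^\nu$ in (4.1) is squarefree and has a coefficient of modulus at most $\boldsymbol b^\nu$. On admissible polydiscs, the series is therefore dominated by $\prod_j(1+b_j|z_j|)\le\exp(\|\boldsymbol b\|_{\ell^1}+\varepsilon)$. Thus $u$ is $(\boldsymbol b,\varepsilon)$-holomorphic for every $\varepsilon>0$, also in the stronger sense of [24].

In the uniform lower bounds we set all variables that do not occur in one chosen $F_i$ to zero. This reduces $u$ to $a_iF_i$ and preserves each class of approximants.

### 4.1 Arbitrary networks

A network with $N$ units is a function of at most $2N+1$ linear forms. This holds for all activations and depths, with skip connections, and for sum-product networks. The next theorem therefore shows that the rates in Thm. 3.6 (i) and (iii) are optimal.

**Theorem 4.1.** *There is a quadratic $u$ of the form (4.1) such that, for every $N\ge2$ and every Borel function $f$ of $N$ linear forms,*
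$$
\|u-f\|_\infty\ge c\,N^{-(2/p-3/2)}(\log N)^{-4/p},\qquad \|u-f\|_{L^2}\ge c\,N^{-(2/p-1)}(\log N)^{-4/p}.
$$

*Proof.* Take $k_i=2$ and $F_i(x,z)=z^\top H_ix$, where $H_i$ is a Hadamard matrix of order $d_i=2^{i-1}$. Choose $i$ such that $d:=d_i\in[2N,4N)$, and write $H=H_i$ and $q=d/2$. The $N$ linear forms, restricted to the variables $x$, vanish on some subspace $E\subset\mathbb R^d$ of dimension $q$. We have $a_i\ge b_{16N}^2$. It thus suffices to bound the two errors from below by $ca_id^{3/2}$ and $ca_id$, respectively.

*Step 1: The uniform norm.* Every $q$-dimensional central section of $[-1,1]^d$ has volume at least $2^q$ [26]. Every such section of the unit ball of $\ell^1_d$ has volume at most $2^q/q!$ [19]. Let $R$ be the maximum of $\|d^{-1/2}Hx\|_{\ell^1}$ over $E\cap[-1,1]^d$. Since $d^{-1/2}H$ is orthogonal, $2^q\le R^q2^q/q!$. Hence $R\ge q/e$.

Let $x$ be a maximizer and $z=\operatorname{sign}(Hx)$. The function $f$ takes the same value at $(x,z)$ and $(-x,z)$, while $u$ takes the values $\pm a_i\sqrt d\,R$ there. So the error is at least $a_id^{3/2}/(2e)$.

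*Step 2: The mean square norm.* Let $y$ be uniformly distributed on $U$. Let $\xi$ be the orthogonal projection of $x$ onto $E^\perp$, and put $\zeta:=x-\mathbb E[x\mid\xi]\in E$. The function $f$ depends only on $\xi$ and on the variables other than $x$. Conditioning on these gives
$$
\|u-f\|_{L^2}^2\ge a_i^2\,\mathbb E(z^\top H\zeta)^2=a_i^2\,\frac d3\,\mathbb E|\zeta|^2 .
$$
The map $x\mapsto(\xi,\zeta)$ is a volume-preserving shear, so it preserves differential entropy. Entropy is subadditive, and Gaussians maximize it for a given second moment. As $\mathbb E|\xi|^2=q/3$, it follows that
$$
d\log2\le\frac q2\log\frac{2\pi e}3+\frac q2\log\frac{2\pi e\,\mathbb E|\zeta|^2}q .
$$
Thus $\mathbb E|\zeta|^2\ge6d/(\pi e)^2$, as required. ∎

**Remark 4.2.** The rate $s$ in terms of size is optimal as well. A network with at most $N$ nonzero weights ignores at least $N$ of the variables $y_1,\dots,y_{2N}$. Its uniform distance from $\sum_jb_jy_j$ is therefore at least $Nb_{2N}\ge cN^{-s}(\log N)^{-2/p}$.

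### 4.2 Networks with one hidden layer

We identify a multilinear form with its coefficient tensor. The next lemma counts sign patterns, a method which Maiorov [18] applied to ridge functions.

**Lemma 4.3.** *Let $k\ge2$ and $1\le N\le d^{k-1}/(40k^2)$. There is $F\in(\mathbb R^d)^{\otimes k}$ with entries $\pm1$ such that, for every tensor $S$ of rank at most $N$, at least $d^k/4$ entries of $F-S$ have modulus at least $1$.*

*Proof.* The $K=d^k$ entries of $S$ are nonzero polynomials of degree $k$ in $l=kdN$ parameters. By Warren's theorem [27], $K\ge l$ such polynomials attain at most $(4ekK/l)^l$ sign patterns in $\{\pm1\}^K$. Put $x:=K/l\ge40k\ge80$. The number of patterns is then at most $x^{2l}<e^{K/8}$, because $16\log x<x$.

By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains a fraction of at most $e^{-K/8}$ of $\{\pm1\}^K$. Some $F$ therefore differs from every attained pattern in at least $K/4$ places. This proves the claim for tensors $S$ without zero entries. These are dense among the tensors of rank at most $N$, and the claim is preserved under limits. ∎

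To pass from ridge functions to tensors of rank one, we integrate against score functions, as in [13].

**Theorem 4.4.** *There is $u$ of the form (4.1) such that, as $N\to\infty$,*
$$
\inf\Big\|u-\sum_{l=1}^Ng_l\circ\ell_l\Big\|_\infty\ge N^{-r_1-o(1)} .
$$
*The infimum is over all linear forms $\ell_l$ and all locally bounded Borel functions $g_l:\mathbb R\to\mathbb R$.*

*Proof.* Let $k_i=\lceil\sqrt i\,\rceil$ and $N_i=\lfloor d_i^{k_i-1}/(40k_i^2)\rfloor$. Take $F_i$ from Lemma 4.3 with $N=N_i$, and choose it arbitrarily if $N_i=0$. Given $N$, let $i$ be minimal with $N_i\ge N$, and write $k=k_i$, $d=d_i$.

*Step 1: A linear map into tensors.* Give the variables $x^1,\dots,x^k\in[-1,1]^d$ of $F_i$ independent coordinates with density $\varphi(t)=\cos^2(\pi t/2)$. The function $\psi:=-\varphi'/\varphi$ has mean $0$ and second moment $\pi^2$. Define
$$
(\mathcal SG)_{j_1,\dots,j_k}:=\mathbb E\big[G\,\psi(x^1_{j_1})\cdots\psi(x^k_{j_k})\big].
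$$
The products on the right are orthogonal and have norm $\pi^k$. By Bessel's inequality, the Euclidean norm of $\mathcal SG$ is at most $\pi^k(\mathbb EG^2)^{1/2}$.

As $\varphi(\pm1)=0$, integration by parts gives, for smooth $G$,
$$
(\mathcal SG)_{j_1,\dots,j_k}=\mathbb E\big[\partial_{x^1_{j_1}}\cdots\partial_{x^k_{j_k}}G\big].
$$
Hence $\mathcal SF_i=F_i$. Moreover, for smooth $g$, the image of $g(v^1\cdot x^1+\dots+v^k\cdot x^k)$ is a multiple of $v^1\otimes\dots\otimes v^k$. By approximation in mean square, the same holds for every locally bounded Borel function $g$.

*Step 2: Conclusion.* If $f$ is a sum of $N$ ridge functions, then $\mathcal Sf$ has rank at most $N$. By Lemma 4.3, $a_iF_i-\mathcal Sf$ has Euclidean norm at least $a_id^{k/2}/2$. Therefore
$$
\|u-f\|_\infty\ge\tfrac12\big(b_{2^{i+1}}\sqrt{d_i}/\pi\big)^{k_i}=2^{-(r_1+o(1))\,i^{3/2}} .
$$
Since $\log_2N_i=(1+o(1))i^{3/2}$ and $N_{i-1}<N\le N_i$, the right-hand side is $N^{-r_1-o(1)}$. ∎

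### 4.3 Sum-product networks

**Theorem 4.5.** *There is a cubic $u$ of the form (4.1) such that every sum-product network $f$ with $N\ge2$ units and degree at most $D$, where $D\ge3$, satisfies*
$$
\|u-f\|_\infty\ge c\,D^{-3}N^{-r_2}(\log N)^{-6/p}.
$$

*Proof.* Let $k_i=3$, and define $N_i$ and $F_i$ as in the previous proof. Let $i$ be minimal with $N_i\ge6N$, so that $d:=d_i$ is of order $\sqrt N$. Denote the three groups of variables by $x,x',x''$. Let $S$ be the tensor of the coefficients of the monomials $x_jx'_{j'}x''_{j''}$ in $f$.

*Step 1: $S$ has rank at most $6N$.* This is Strassen's homogenization argument [25]. Subtracting constants from the factors of $g_l$ changes $g_l$ by an affine combination of the inputs and of earlier units. We may thus assume inductively that both factors of each $g_l$ vanish at the origin. Let $\ell_l$ and $\ell_l'$ be their linear parts.

The quadratic part of $g_l$ is $\ell_l\ell_l'$, so the quadratic part of every factor lies in the span of these $N$ products. The cubic part of a unit is the sum of the two products of the linear part of one factor with the quadratic part of the other. Hence the cubic part of $f$ has the form $\sum_{l\le N}\ell_l\ell_l'\ell_l''$ with linear forms $\ell_l''$. Each summand contributes rank at most $6$ to $S$.

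*Step 2: The trilinear error.* Let $\Delta:=F_i-S/a_i$. Let $m_j\le d^2$ be the number of pairs $(j',j'')$ with $|\Delta_{jj'j''}|\ge1$. By Lemma 4.3, $\sum_jm_j\ge d^3/4$. Choose $x'$ and $x''$ with independent random signs, and optimize over $x$. Applying Khintchine's inequality twice, together with Minkowski's inequality, gives
$$
\max_{x,x',x''\in[-1,1]^d}|\Delta(x,x',x'')|\ge\frac12\sum_j\Big(\sum_{j',j''}\Delta_{jj'j''}^2\Big)^{1/2}\ge\frac12\sum_j\frac{m_j}d\ge\frac{d^2}8 .
$$

*Step 3: Conclusion.* The number $a_i\Delta(x,x',x'')$ is the derivative $\partial_t\partial_{t'}\partial_{t''}$ of $(u-f)(tx,t'x',t''x'')$ at the origin. Bernstein's inequality, applied in each of the three variables, bounds its modulus by $D^3\|u-f\|_\infty$. Finally, $a_id^2\ge cN^{-r_2}(\log N)^{-6/p}$. ∎

## 5 Conclusions and further directions

For real-valued $(\boldsymbol b,\varepsilon)$-holomorphic maps, uniform accuracy $\delta$ requires in the worst case $\delta^{-1/s}$ weights but only $\delta^{-1/(2s+1/2)}$ units, up to logarithmic factors. A single ReLU/BiS network meets both bounds. Counting units also reveals a benefit of depth: by Thms. 3.5 and 4.4, two tanh layers attain a strictly higher rate than one hidden layer with any activation.

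The results also settle the rate of linear input dimension reduction for this class. By Thm. 2.5, $u$ lies within $Cn^{-r_3}$ of a polynomial in $O(n)$ linear forms. By Thm. 4.1, no function of that many linear forms attains a higher rate.

Two questions remain. The first is the optimal uniform rate for pure ReLU networks, and for tanh networks with at least two hidden layers. Both lie in $[r_2,r_3]$. By Thm. 2.5, the rate $r_3$ would follow for ReLU networks from a version of Prop. 3.3 without step units. The second concerns precision. The networks in Thm. 3.6 (i) have weights of magnitude $\exp(O(n\log n))$, and we do not know whether the rate $r_3$ can be attained with weights of polylogarithmic bit length.
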